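# Easy Reconstruction and NP-Hard Training of Linear Transformers on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer linear self-attention (LSA) model can be trained to predict the next state of a Markov chain from example trajectories in its prompt. Its loss becomes convex in a larger parameter space, and Ding, Lu, Lu, Nowicki and Gao stated that mapping the convex optimum back to transformer weights is NP-hard. We correct this statement and prove hardness of training itself. We (1) solve their reconstruction problem with a linear number of arithmetic operations, so it is not NP-hard unless P = NP; (2) prove that minimizing the population loss is NP-hard for binary, first-order, time-homogeneous chains, for every number of in-context examples, when the prior on the kernel is the input; and (3) prove that, for time-varying binary chains and any fixed number of heads, it is NP-hard to distinguish zero loss from loss above a constant, even when a convex optimum with zero loss is supplied.

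## 1 Introduction

One-layer LSA is a standard model for studying in-context learning (ICL). For Gaussian linear regression its optimal weights are known explicitly [1, 2]. Ding et al. [3] considered prompts whose examples are trajectories of a Markov chain. They wrote the loss as $f(b,A)=\tilde f(\phi(b,A))$, with $\tilde f$ a convex quadratic and $\phi$ bilinear, and computed the minimizer $X^*$ of $\tilde f$. Their main hardness result [3, Theorem 3.5] states that solving $\phi(b,A)=X^*$ is NP-hard.

This does not settle the difficulty of training, for two reasons. First, when the equation has no solution, it does not identify the best weights. Second, the reduction in [3] chooses the coefficient matrices $D^{(r)}$ of a general bilinear system and freezes some variables, whereas $\phi$ allows neither choice. That reduction therefore concerns a larger class of problems. In this paper we determine the complexity of both reconstruction and training.

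**Our contributions.**

▶ We solve $\phi(b,A)=X$, or show that it has no solution, with $O(d^3)$ operations for chains of length $d+1$. This is linear in the number of coefficients of $X$ (Theorem 3.2).

▶ We prove that minimizing $f$ is NP-hard. The architecture, prompt format, loss and class of chains are those of [3]. The only change is that the prior on the two transition probabilities is given as input (Theorem 3.5).

▶ When the kernel may vary with time, we prove hardness with a constant additive gap and zero loss on yes-instances. This holds for any fixed number of heads, with no bound on the weights, and the gap does not depend on the number of examples (Theorem 4.1).

**Related work.** Two lines of work are relevant.

(1) **Learning attention.** Yau et al. [4] learn multi-head linear attention in polynomial time by letting the number of heads grow with the dimension. Theorem 4.1 shows that the number of heads cannot be held fixed. Henry et al. [5] study identifiability of linear attention. Alexandr et al. [6] describe its coefficients as tuples of quadrics with a common linear factor. Theorem 3.2 is an elementary algorithmic use of that description and of the classical factorization of quadrics. Chen and Li [7] give cryptographic and statistical-query lower bounds for softmax attention with many heads. The NP-hardness result in [8] freezes the attention matrices and draws its hardness from the feed-forward block. We know of no earlier proof that minimizing an in-context LSA loss is NP-hard.

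(2) **Hardness of quadratic fitting.** Weighted low-rank approximation and low-rank completion are NP-hard [9, 10]. Those reductions choose entries or weights freely, while ours must generate them from Markov chains. We borrow two ideas. Fickus et al. [11] use measurements that determine a solution up to signs, and one more measurement that tests a subset sum. Blum and Rivest [12] encode set splitting by labelling the origin, unit vectors and indicator vectors. The main new step is to produce such a sign ambiguity, with prescribed magnitudes, from a positive mixture of two-state kernels.

## 2 Preliminaries

### 2.1 Markov Chains

Fix a rational $p\in(0,1)$. A trajectory is a vector in $\{0,1\}^{d+1}$ whose first entry is $1$ with probability $p$. Later entries follow a kernel, which we identify with the pair $(p_{01},p_{11})$ of probabilities of moving to state $1$. Chains are time-homogeneous except in Section 4 and Appendix B. We write $e_j$ for unit vectors and $\mathbf 1$ for the all-ones vector, with the dimension given by the context.

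### 2.2 Data Formalism

Draw a kernel from a prior $\nu$. Then draw $n+1$ independent trajectories $z_1,\dots,z_n,(x,y)$ from it, where $x\in\{0,1\}^d$ is the query and $y$ is its label. The prompt is
$$Z=\begin{bmatrix}z_1&\cdots&z_n&\binom{x}{0}\end{bmatrix}.$$
As input to an algorithm, $d$ is written in unary and $\nu$ is a finite list of rational kernels with rational probabilities.

### 2.3 Model and Training Objective

The LSA prediction is the bottom-right entry of $Z+\frac1nPZ\,\mathrm{diag}(I_n,0)\,Z^\top QZ$. It equals
$$\frac1n\sum_{i=1}^n(b^\top z_i)(z_i^\top Ax),$$
where $b^\top$ is the last row of $P$ and $A\in\mathbb R^{(d+1)\times d}$ consists of the first $d$ columns of $Q$.

Let $X=(X_1,\dots,X_d)$ be a tuple of quadratic forms on $\mathbb R^{d+1}$, so that $X(z)\in\mathbb R^d$. Define
$$\tilde f(X)=\mathbb E\Big(\frac1n\sum_{i=1}^nX(z_i)^\top x-y\Big)^2,\qquad \phi(b,A)(z)=(b^\top z)A^\top z,\qquad f=\tilde f\circ\phi .$$
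The coefficients of $\phi(b,A)_j$ are $b_iA_{ij}$ and $b_iA_{kj}+b_kA_{ij}$, so this is exactly the reparameterization of [3]. Let $f^*\ge\tilde f^*$ be the infima of $f$ and $\tilde f$.

A model with $H$ heads corresponds to $X=\sum_{h=1}^H\phi(b_h,A_h)$. With $d+1$ heads every $X$ is attained, by taking $b_h=e_h$.

## 3 Reconstruction and Global Minimization for 1-Layer LSA

**Reparameterized objective.** Let $Y$ be any map from trajectories to $\mathbb R^d$. Given the kernel and $x$, the variables $Y(z_i)^\top x$ are i.i.d. Splitting their second moment into squared mean and variance gives
$$\mathbb E\Big(\frac1n\sum_iY(z_i)^\top x\Big)^2\ \ge\ \frac1n\,\mathbb E\big(Y(z_1)^\top x\big)^2. \tag{1}$$
Call $\nu$ *nondegenerate* if it gives positive mass to chains whose transition probabilities all lie in $(0,1)$. The first assertion below appears in [3] for the uniform prior.

**Lemma 3.1 (*Strict convexity and attainment*).** *If $\nu$ is nondegenerate, then $\tilde f$ is strictly convex and $f$ attains its infimum.*

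*Proof.* Every pair $(z_1,x)$ has positive probability, and a quadratic form that vanishes on $\{0,1\}^{d+1}$ is zero. By (1), the quadratic part of $\tilde f$ is positive definite. For attainment we may restrict to $\|b\|=1$. Then $\|\frac12(ba^\top+ab^\top)\|_F^2\ge\frac12\|a\|^2$ for each column $a$ of $A$, so the sublevel sets of $f$ are compact. ∎

**Parameter reconstruction.**

**Theorem 3.2 (*Reconstruction in linear time*).** *Given $X$, one can find real $(b,A)$ with $\phi(b,A)=X$, or decide that none exists, using $O(d^3)$ arithmetic operations and comparisons and one square root. For rational $X$ the algorithm runs in polynomial time.*

*Proof.* If $X=0$, return zero. Otherwise let $M$ be the symmetric matrix of a nonzero form $X_j$. Some $w$ of the form $e_i$ or $e_i+e_k$ has $w^\top Mw\ne0$. Compute
$$N=(Mw)(Mw)^\top-(w^\top Mw)M.$$

Suppose $X=\phi(b,A)$, and let $a$ be column $j$ of $A$. Put $b'=(a^\top w)b$ and $a'=(b^\top w)a$. Then $b'$ is a nonzero multiple of $b$, and
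$$Mw=\tfrac12(b'+a'),\qquad N=\tfrac14(b'-a')(b'-a')^\top .$$
Hence $b'=Mw\pm Ne_i/\sqrt{N_{ii}}$ for any $i$ with $N_{ii}>0$, and $b'=Mw$ if there is no such $i$. Since $\phi(cb,A/c)=\phi(b,A)$, there are at most two candidates for $b$ to try.

For a nonzero candidate, pick $i$ with $b_i\neq0$. The coefficients $b_iA_{il}$ and $b_iA_{kl}+b_kA_{il}$ determine every column $l$ of $A$. It remains to check the $O(d^3)$ equations. Each number computed is an expression of bounded size in the input and one square root. For rational input, the computation is therefore exact in a quadratic extension of $\mathbb Q$. ∎

Thus [3, Theorem 3.5], as stated, would imply P = NP.

**Corollary 3.3 (*Testing the relaxation*).** *For a nondegenerate input prior, or the uniform prior on $[0,1]^2$, one can decide in polynomial time whether $f^*=\tilde f^*$, and if so find optimal weights.*

*Proof.* Given the kernel, each coefficient of $\tilde f$ is a short expression in the probabilities that at most four specified positions equal $1$. These are polynomials of degree $O(d)$ in $(p_{01},p_{11})$, obtained from powers of the kernel, and they can be averaged over $\nu$ exactly. A linear solve then gives the unique minimizer $X^*$. By Lemma 3.1, $f^*=\tilde f^*$ if and only if $X^*$ is in the image of $\phi$. Apply Theorem 3.2. ∎

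**Example 3.4.** Take $d=n=1$ and the uniform prior. Then $X^*(z)=\mathbb E[p_{11}\mid z_1=z]$ for $z\neq0$. Its values at $(1,0),(1,1),(0,1)$ are $\frac13,\frac23,\frac12$, so $X^*(\alpha,\beta)=\frac13\alpha^2-\frac16\alpha\beta+\frac12\beta^2$. This form is positive definite and has no real linear factor. Hence $f^*>\tilde f^*$ already for chains of length two. In this case the square root in [3, Theorem 3.3] is imaginary.

**Global minimization.** When the relaxation is not tight, the best weights must still be found. Our main theorem shows that this is hard.

**Theorem 3.5 (*NP-hardness of training on binary Markov chains*).** *Fix any $n\ge1$ and any rational $p\in(0,1)$. Given $d$, a prior on $d+4$ kernels in $(0,1)^2$, and rationals $\theta$ and $\delta>0$ written in binary, it is NP-hard to distinguish $f^*\le\theta$ from $f^*>\theta+\delta$.*

The loss of rational weights can be evaluated exactly, so finding weights within $\delta$ of optimal is also NP-hard. Knowing $X^*$ does not help, since $X^*$ is computable in polynomial time.

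*Proof (sketch).* We mix three priors with rapidly decreasing weights. The first generates trajectories $1^k0^{d+1-k}$, and the second generates their complements. Fitting both optimally imposes one quadratic equation for each $k\in[d]$, which leaves $2^d$ candidate weights. The distances between the roots depend on moments of the first prior, and we choose these to encode an instance of PARTITION. The third prior is the alternating chain. Its loss tests a signed sum of those distances. A small perturbation then moves all kernels into $(0,1)^2$. The complete proof is in Appendix A. ∎

Some part of the data distribution must be an input for such a theorem to hold. If $p$, $n$ and $\nu$ are all fixed, there is one value $f^*$ for each $d$. Its leading bits can be given as advice, so hardness would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 4 Inapproximability for Multi-Head LSA

Now let each of the $d$ steps have its own binary kernel. A prior is a distribution over sequences of kernels, and all trajectories in a prompt share one sequence.

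**Theorem 4.1 (*Zero loss versus constant loss*).** *Fix a rational $p\in(0,1)$ and $H\ge1$. There is $c=c(p,H)>0$ such that the following holds for every $n\ge1$. Given a prior on time-varying binary chains with transition probabilities in $\{0,\frac13,\frac23,1\}$, together with an $X^*$ satisfying $\tilde f(X^*)=0$, it is NP-hard to distinguish these cases:*

1. *some $H$-head LSA with weights in $\{0,\pm1\}$ has loss $0$;*
2. *every $H$-head LSA with real weights has loss greater than $c$.*

The proof is in Appendix B. Unless P = NP, the optimal loss cannot be approximated in polynomial time within any multiplicative factor, or within a small additive constant.

In this model the question behind [3], whether LSA attains the relaxed optimum, is indeed NP-hard. This is consistent with Theorem 3.2 because the priors are degenerate. The minimizers of $\tilde f$ form an affine space, and the hard task is to decide whether that space contains a realizable point.

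**Remark 4.2.** Inapproximability persists under strict convexity. Move mass $2^{-d}$ to the chain whose transition probabilities are all $\frac12$. Both explicit predictors in Appendix B have loss $O(d^4)$ on every prompt. For large $d$, the best $H$-head loss then exceeds $\tilde f^*$ by $O(d^42^{-d})$ in case 1, and by at least $c/2$ in case 2.

## 5 Conclusion

For one-layer LSA on binary Markov chains with a nondegenerate prior, it is easy to solve the convex relaxation, test whether it is tight, and recover the weights when it is. Finding the best weights in general is NP-hard. With time-varying kernels, the hardness extends to constant accuracy and any fixed number of heads.

**Limitation.** The gap in Theorem 3.5 is exponentially small, so it does not rule out an additive approximation scheme for homogeneous chains. Both hardness results concern worst-case priors, and we do not determine the optimal weights for the uniform prior. Deeper models and softmax attention are not covered.

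# Appendix

## A Proofs for Hardness of Global Minimization (Theorem 3.5)

The argument has four parts.

1. Section A.1 converts PARTITION into a problem about sign vectors.
2. Section A.2 attaches LSA weights to each sign vector.
3. Section A.3 builds priors that force near-optimal weights to be close to these candidates.
4. Section A.4 combines the priors.

Constants in $O,\Omega,\Theta$ depend only on $p$, and $\Theta(\cdot)$ denotes a positive quantity. Bounds on vectors are entrywise. The integer $B_0$ is sufficiently large in terms of these constants.

### A.1 A Sign Problem

PARTITION asks whether given positive integers $c_1,\dots,c_m$ admit signs $\sigma_j$ with $\sum_j\sigma_jc_j=0$. It is NP-complete [13]. Put $N=2m+1$ and $d=2N\ge6$, and set $c_j=0$ for $m<j\le N$. Let
$$B=B_0\,n\Big(1+\sum_jc_j\Big),\qquad W=B^{d^2},\qquad \kappa_k=2k-d-1\quad(k\in[d]).$$
Each $\kappa_k$ is odd. For $j\in[N]$ define
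$$v_{N+j}=B^{(2j-1)^2}+c_j,\qquad v_{N+1-j}=-B^{(2j-1)^2}.$$
Then
$$\sum_k|v_k|\le W,\qquad v_kB^{-\kappa_k^2}=\operatorname{sign}\kappa_k+O(1/B_0). \tag{2}$$
Call $\tau\in\{\pm1\}^d$ *good* if $\sum_k\tau_k=\pm2$ and $\sum_k\tau_kv_k=0$.

**Lemma A.1.** *A good $\tau$ exists if and only if the PARTITION instance has a solution.*

*Proof.* Suppose $\tau_{N+j}\ne\tau_{N+1-j}$ for some $j$, and take the largest such $j$. Since
$$2B^{(2j-1)^2}>2\sum_{i<j}B^{(2i-1)^2}+\sum_ic_i,$$
we have $\sum_k\tau_kv_k\neq0$. So a good $\tau$ is constant on each pair $\{N+j,N+1-j\}$, and then $\sum_j\tau_{N+j}c_j=0$. Conversely, given a solution $\sigma$, give the $N$ pairs the signs $\sigma_1,\dots,\sigma_m,-\sigma_1,\dots,-\sigma_m,1$. ∎

### A.2 Candidate Weights

Let $\epsilon=W^{-4}$. By bisection, compute a rational $C$ with $W^{-2}\le C-1-\sqrt p/2\le2W^{-2}$. Define the following rationals, in order:
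$$C_k=C-\epsilon v_k,\qquad S=\sum_{k=1}^d(-1)^{k+1}C_k,\qquad T=S^2+p(1-2S),\qquad R=C^2-\frac T4,$$
$$\rho=(1-p)(1-2^{-d}),\qquad t=\frac{n}{R+(n-1)(p+\rho R)},\qquad \xi=2t\epsilon,$$
$$s=t(1+R-2C),\qquad s_k=t(1+R-2C_k)=s+\xi v_k .$$

Since $d$ is even, (2) gives $S=O(W^{-3})$. Hence $T=p+O(W^{-3})$ and $R=1+\sqrt p+O(W^{-2})$. Using $1+R-2C=(C-1)^2-T/4$, we obtain
$$1<R<3,\qquad \tfrac14\le t\le\tfrac1p,\qquad s=\Theta(W^{-2}),\qquad s_k-s=O(W^{-3}). \tag{3}$$

The polynomial $\beta^2-2C_k\beta+R$ has roots $C_k\pm\Delta_k$, where
$$\Delta_k=\sqrt{T/4-2C\epsilon v_k+\epsilon^2v_k^2}=\frac{\sqrt T}2-\frac{2C\epsilon v_k}{\sqrt T}+O(\epsilon^2v_k^2). \tag{4}$$
These roots are within $O(W^{-2})$ of $1+\sqrt p$ and $1$.

For $k\in[d]$, let $u_k$ be the trajectory $1^k0^{d+1-k}$ and let $\bar u_k=\mathbf 1-u_k$. Define target values
$$q(0)=0,\qquad q(\mathbf 1)=t,\qquad q(u_k)=s_k,\qquad q(\bar u_k)=tR. \tag{5}$$
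The vectors $\mathbf 1,\bar u_1,\dots,\bar u_d$ form a basis of $\mathbb R^{d+1}$. For each $\tau\in\{\pm1\}^d$, define $b^\tau$ and $a^\tau$ by $\mathbf 1^\top b^\tau=\mathbf 1^\top a^\tau=1$ and
$$\bar u_k^\top b^\tau=C_k+(-1)^{k+1}\tau_k\Delta_k,\qquad \bar u_k^\top a^\tau=C_k-(-1)^{k+1}\tau_k\Delta_k.$$
Put $A^\tau=t\,a^\tau e_d^\top$ and $X^\tau=\phi(b^\tau,A^\tau)$. The two roots have sum $2C_k$ and product $R$. Therefore $X^\tau(z)=q(z)e_d$ for every trajectory $z$ in (5) and every $\tau$.

Let $\nu_3$ be the point mass at the alternating kernel $(p_{01},p_{11})=(1,0)$. We write $\tilde f_i$ for the loss under a prior $\nu_i$. Put
$$F_3=p+p(1-p)^2t^2(1-2S)^2/n,\qquad g=W^{-10}.$$

**Lemma A.2.** *If $\tau$ is good, then $\tilde f_3(X^\tau)\le F_3+g$. Otherwise $\tilde f_3(X^\tau)\ge F_3+10g$.*

*Proof.* Under $\nu_3$ a trajectory equals $\omega=0101\cdots0=\sum_k(-1)^{k+1}\bar u_k$ with probability $1-p$, and equals $\mathbf 1-\omega$ otherwise. With $\Delta=\sum_k\tau_k\Delta_k$,
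$$X^\tau(\omega)=t(S^2-\Delta^2)e_d,\qquad X^\tau(\mathbf 1-\omega)=t\big((1-S)^2-\Delta^2\big)e_d .$$
If $(x,y)=\mathbf 1-\omega$, then $x_d=0$ and $y=1$, so the loss is $1$. If $(x,y)=\omega$, then $x_d=1$ and $y=0$. In that case the prediction has mean $t(T-\Delta^2)$ and variance $p(1-p)t^2(1-2S)^2/n$. Hence
$$\tilde f_3(X^\tau)=F_3+(1-p)t^2(T-\Delta^2)^2 .$$

By (2) and (4),
$$\Delta=\frac{\sqrt T}2\sum_k\tau_k-\frac{2C\epsilon}{\sqrt T}\sum_k\tau_kv_k+O(W^{-6}),$$
and the middle term is $O(W^{-3})$. So the distance from $|\Delta|$ to $\sqrt T$ is:

- $O(W^{-6})$ if $\tau$ is good;
- $\Omega(1)$ if the even integer $\sum_k\tau_k$ is not $\pm2$;
- $\Omega(W^{-4})$ if $\sum_k\tau_k=\pm2$ and the integer $\sum_k\tau_kv_k$ is nonzero.

The excess over $F_3$ is thus $O(W^{-12})$ for good $\tau$ and $\Omega(W^{-8})$ otherwise. ∎

For an arbitrary $X$, put $Y(z)=X(z)-q(z)e_d$ on the trajectories in (5). Note that $Y(0)=0$. Define
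$$\alpha_1=\max_{z\in\{u_1,\dots,u_d,\mathbf 1\}}\|Y(z)\|_\infty,\qquad \alpha_2=\max_{k\in[d]}\|Y(\bar u_k)\|_\infty,\qquad \alpha=\max(\alpha_1,\alpha_2).$$

**Lemma A.3.** *Suppose $X=\phi(b,A)$ and $\alpha$ is below a sufficiently small constant. Then some $\tau$ satisfies $|\tilde f_3(X)-\tilde f_3(X^\tau)|=O(d^6\alpha)$.*

*Proof.* Since $X(\mathbf 1)\neq0$, we may rescale so that $b^\top\mathbf 1=1$. Then $A^\top\mathbf 1=te_d+O(\alpha)$. Fix $k$ and put $\beta=b^\top\bar u_k$. Because $u_k+\bar u_k=\mathbf 1$,
$$\beta X(u_k)+(1-\beta)X(\bar u_k)-\beta(1-\beta)X(\mathbf 1)=0.$$
The last coordinate is a quadratic equation in $\beta$ whose coefficients are within $O(\alpha)$ of those of $t(\beta^2-2C_k\beta+R)$. The leading coefficient and discriminant of the latter are $\Theta(1)$. So $\beta=C_k\pm\Delta_k+O(\alpha)$ for one choice of sign. Both roots are $\Theta(1)$, and therefore
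$$A^\top\bar u_k=X(\bar u_k)/\beta=t(C_k\mp\Delta_k)e_d+O(\alpha).$$

These signs define $\tau$. On the basis $\mathbf 1,\bar u_1,\dots,\bar u_d$, the values of $(b,A)$ and $(b^\tau,A^\tau)$ are $O(1)$ and differ by $O(\alpha)$. On $\omega$ and $\mathbf 1-\omega$ they are $O(d)$ and differ by $O(d\alpha)$. Under $\nu_3$ the two predictions are therefore $O(d^3)$ and differ by $O(d^3\alpha)$, which gives the claim. ∎

### A.3 Priors That Select the Candidates

Write $u_{d+1}=\mathbf 1$ and $q_k=q(u_k)$ for $k\in[d+1]$. Under the kernel $(0,\lambda)$ a trajectory is either $0$ or some $u_k$. The probability of $u_k$ is
$$\pi_k(\lambda)=p\lambda^{k-1}(1-\lambda)\quad(k\le d),\qquad \pi_{d+1}(\lambda)=p\lambda^d .$$
The mean of $q$ under this kernel is
$$\bar q(\lambda)=p\Big(q_1+\sum_{j=1}^d(q_{j+1}-q_j)\lambda^j\Big).$$
Put $h(\lambda)=n\lambda-(n-1)\bar q(\lambda)$.

The next lemma constructs a prior whose normal equations are solved by the targets (5). Its weights perturb a Gaussian profile on a geometric grid, as in the classical log-normal examples for the Stieltjes moment problem.

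**Lemma A.4.** *One can compute in polynomial time a prior $\nu_1$ on $d+2$ kernels $(0,\lambda)$, of which $d+1$ have $0<\lambda<1$, such that*
$$\sum_\lambda\nu_1(\lambda)\,\lambda^{d-1}\pi_k(\lambda)\big(q_k-h(\lambda)\big)=0\qquad(k\in[d+1]). \tag{6}$$

*Proof.* **Choosing the kernels.** On $[0,\frac12]$, (3) and $d\ge6$ give $|\bar q'|\le O(W^{-3})+d\,2^{1-d}\le\frac12$. Hence $n/2\le h'\le3n/2$ on that interval. Also $h(0)=-(n-1)ps_1\le0$, so $s-h(0)=\Theta(nW^{-2})$. Bisection therefore finds a rational
$$\lambda_0=\Theta(W^{-2})\quad\text{with}\quad|h(\lambda_0)-s|\le\xi .$$

For $r\in[d]$ put $\lambda_r=\lambda_0B^{4\kappa_r}$. Since $4(d-1)\le d^2$, we have $\lambda_r=O(W^{-1})$. Since $\kappa_r\ne0$, we have $|\lambda_r-\lambda_0|\ge\lambda_0/2$. Thus $h(\lambda_r)-s$ has the sign of $\kappa_r$ and modulus $\Omega(W^{-2})$. By (3),
$$\gamma_{kr}:=\frac{h(\lambda_r)-s_k}{h(\lambda_r)-s}=1+O(W^{-1})\qquad(k,r\in[d]).$$

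**Equations with $k\le d$.** Solve the rational linear system
$$\sum_{r=1}^d\gamma_{kr}B^{-(\kappa_k-\kappa_r)^2}\psi_r=\frac{s_k-h(\lambda_0)}{\xi B^{\kappa_k^2}}\qquad(k\in[d]). \tag{7}$$
Its matrix differs from the identity by $O(1/B_0)$ in the maximum row-sum norm. By (2), its right side is $\operatorname{sign}\kappa_k+O(1/B_0)$. So there is a unique solution, and $\psi_r=\operatorname{sign}\kappa_r+O(1/B_0)$. It follows that the numbers
$$w_0=1,\qquad w_r=\frac{\xi\,\psi_r\,B^{-\kappa_r^2-2(d+1)\kappa_r}}{h(\lambda_r)-s}\quad(r\in[d])$$
are all positive.

The identity $4k\kappa_r-2(d+1)\kappa_r-\kappa_r^2=\kappa_k^2-(\kappa_k-\kappa_r)^2$ gives
$$w_r(\lambda_r/\lambda_0)^k\big(h(\lambda_r)-s_k\big)=\xi B^{\kappa_k^2}\,\gamma_{kr}B^{-(\kappa_k-\kappa_r)^2}\psi_r .$$
Summing over $r\in[d]$ and using (7), we get
$$\sum_{r=0}^dw_r\lambda_r^k\big(s_k-h(\lambda_r)\big)=0.$$
Give $\lambda_r$ the mass $\mu_r=w_r/(\lambda_r^{d-2}(1-\lambda_r))$. Then $\mu_r\lambda_r^{d-1}\pi_k(\lambda_r)=p\,w_r\lambda_r^k$, so (6) holds for $k\le d$.

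**The equation with $k=d+1$.** Mass at $\lambda=1$ does not affect the first $d$ equations. We have
$$h(\lambda_r)\le\tfrac32n\lambda_r=O(n/W)<t,\qquad h(1)=n-(n-1)pt=tR\big(1+(n-1)\rho\big)>t.$$
So the last equation is satisfied by giving $\lambda=1$ the positive mass
$$\frac{\sum_{r=0}^d\mu_r\lambda_r^{2d-1}\big(t-h(\lambda_r)\big)}{h(1)-t}.$$
Finally, normalize the masses. The construction uses one bisection, one linear solve and explicit formulas, all on rationals of polynomial bit length. ∎

Let $\nu_2$ be the point mass at the kernel $(\frac12,1)$. Its trajectories are $\mathbf 1$ with probability $p$, the $\bar u_k$ with total probability $\rho$, and $0$. Define
$$\mathcal E=\frac{x_d}n\sum_{i=1}^nq(z_i)-y,\qquad F_j=\mathbb E_{\nu_j}\mathcal E^2\quad(j=1,2).$$
Then $\tilde f_j(X^\tau)=F_j$ for every $\tau$. Each kernel has at most $d+2$ trajectories, so the rationals $F_1$ and $F_2$ can be computed in polynomial time from the first two moments of $q$.

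**Lemma A.5.** *One can compute in polynomial time a rational $K\ge1$ such that every $X$ satisfies*
$$\tilde f_1(X)\ge F_1+\alpha_1^2/K,\qquad \tilde f_2(X)\ge F_2+\alpha_2^2/K-K\alpha_1 .$$

*Proof.* Let $\mu$ be the least positive probability of a value of $(z_1,x)$ under $\nu_1$ or $\nu_2$. Put $K=4n/\mu+8d/p$. By exchangeability of the examples,
$$\tilde f_j(X)=F_j+2\,\mathbb E_{\nu_j}\big[\mathcal E\,Y(z_1)^\top x\big]+\mathbb E_{\nu_j}\Big(\frac1n\sum_iY(z_i)^\top x\Big)^2 .$$

**Quadratic term.** The possible queries are $1^l0^{d-l}$ under $\nu_1$ and $0^l1^{d-l}$ under $\nu_2$, for $0\le l\le d$. Each occurs together with each possible $z_1$. In both cases every unit vector is a difference of two queries. So for each $z$, some query has $|Y(z)^\top x|\ge\frac12\|Y(z)\|_\infty$. By (1), the quadratic term is at least $\mu\alpha_j^2/(4n)$.

**Cross term under $\nu_1$.** If $x\neq\mathbf 1$, then $x_d=y=0$ and $\mathcal E=0$. Given $\lambda$, the event $\{z_1=u_k,\ x=\mathbf 1\}$ has probability $p\lambda^{d-1}\pi_k(\lambda)$. On this event $\mathcal E$ has conditional mean
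$$\frac{q_k+(n-1)\bar q(\lambda)}n-\lambda=\frac{q_k-h(\lambda)}n .$$
The cross term vanishes by (6).

**Cross term under $\nu_2$.** The query $x=0$ contributes nothing, and every other query has $x_d=y=1$. Given such a query and $z_1=\bar u_k$, the mean of $\mathcal E$ is
$$\frac{tR+(n-1)t(p+\rho R)}n-1=0.$$
Only $z_1=\mathbf 1$ remains. Since $|\mathcal E|\le4/p$, the cross term has modulus at most $8d\alpha_1/p$. ∎

### A.4 The Reduction

**Theorem A.6 (*Theorem 3.5 restated*).** *From a PARTITION instance one can compute in polynomial time a prior on $d+4$ kernels in $(0,1)^2$ and rationals $\theta$ and $\delta>0$, such that $f^*\le\theta$ if the instance has a solution and $f^*>\theta+\delta$ otherwise.*

*Proof.* Put $\eta=(KW)^{-30}$ and
$$\Phi=\tilde f_1+\eta^2\tilde f_2+\eta^3\tilde f_3,\qquad \Phi_0=F_1+\eta^2F_2+\eta^3F_3 .$$

**Completeness.** If $\tau$ is good, Lemma A.2 gives $\Phi(X^\tau)\le\Phi_0+\eta^3g$.

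**Soundness.** Suppose $X=\phi(b,A)$ satisfies $\Phi(X)\le\Phi_0+7\eta^3g$. Lemma A.5 and the inequality $\eta^2K\alpha_1\le\alpha_1^2/(2K)+K^3\eta^4/2$ give
$$\Phi(X)-\Phi_0\ \ge\ \frac{\eta^2\alpha^2}{2K}-K^3\eta^4+\eta^3\big(\tilde f_3(X)-F_3\big).$$
Since $K^3\eta\le g$, it follows that
$$\frac{\alpha^2}{2K\eta}+\tilde f_3(X)\le F_3+8g .$$
Both terms on the left are nonnegative, and $F_3=O(1)$. Hence $\alpha=O(\sqrt{K\eta})=O(W^{-15})$. By Lemma A.3 and $d^6\le W$, some $\tau$ satisfies
$$\tilde f_3(X^\tau)\le F_3+8g+O(W^{-14})<F_3+10g.$$
This $\tau$ is good by Lemma A.2.

**Normalization.** Let $\Lambda=1+\eta^2+\eta^3$ and
$$\nu^\circ=(\nu_1+\eta^2\nu_2+\eta^3\nu_3)/\Lambda,\qquad\theta_0=\Phi_0/\Lambda=O(1),\qquad\delta=\eta^3g/\Lambda.$$
The loss under $\nu^\circ$ is $\Phi/\Lambda$. By Lemma A.1, in a yes-instance some $(b^\tau,A^\tau)$ has loss at most $\theta_0+\delta$. In a no-instance every $(b,A)$ has loss above $\theta_0+7\delta$.

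**Moving the kernels into the interior.** Let $\zeta=\delta/((n+1)dW)$. Replace each kernel $\mathsf P$ of $\nu^\circ$ by $(1-\zeta)\mathsf P+\zeta(\frac12,\frac12)$, and call the resulting prior $\nu$. A labelled prompt involves $(n+1)d$ transitions, so its new probability is at least $1-\delta/W$ times its old one. The new law is therefore a mixture of the old law, with weight $1-\delta/W$, and some other law.

In a no-instance this gives
$$f^*\ge(1-\delta/W)(\theta_0+7\delta)>\theta_0+6\delta.$$

In a yes-instance, note that each unit vector is a member of the basis $\mathbf 1,\bar u_1,\dots,\bar u_d$ or a difference of two members. So $b^\tau$ and $a^\tau$ have entries $O(1)$, and the loss of $X^\tau$ is $O(d^4)$ on every prompt. Hence
$$f^*\le\theta_0+\delta+O(d^4\delta/W)\le\theta_0+2\delta.$$

Output $\nu$, $\delta$ and $\theta=\theta_0+2\delta$. All three are computed in time polynomial in the size of the instance and $\log n$. ∎

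## B Proof for Inapproximability (Theorem 4.1)

We use the following theorem of Guruswami [14]. For every $\varepsilon_0>0$, given a family of three-element subsets of a finite set $V$, it is NP-hard to distinguish whether some two-colouring of $V$ splits all the triples, or every two-colouring splits at most a fraction $\frac{19}{20}+\varepsilon_0$ of them. A triple is split if it receives both colours. Taking $\varepsilon_0=0.01$, it suffices to prove the following statement.

**Theorem B.1 (*Theorem 4.1 restated*).** *There is $c=c(p,H)>0$ and a polynomial-time map from families of triples to pairs $(\nu,X^*)$ as in Theorem 4.1, with these properties for every $n$. If some colouring splits all triples, then an $H$-head LSA with weights in $\{0,\pm1\}$ has loss $0$. If some $H$-head LSA has loss at most $c$, then some colouring splits at least $99\%$ of the triples.*

*Proof.* Constants now depend on $p$ and $H$. Put $d=2H+|V|+2$. Let $a_1,\dots,a_{2H}$ be the unit vectors of positions $2,\dots,2H+1$. Let $r_i$, for $i\in V$, be the unit vectors of positions $2H+2,\dots,d-1$. Put
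$$o=a_1+a_2,\qquad w_{-1}=w_0=0,\qquad w_j=a_j+w_{j-2}\quad(j\in[2H]).$$

**Tests and chains.** A *test* $(w,w',\ell)$ consists of a bit $\ell$ and two binary vectors supported on positions $2,\dots,d-1$, such that $w$ and $e_1+w'$ differ exactly on an initial segment of positions. We abbreviate $(w,w,\ell)$ to $[w;\ell]$.

A test and a number $\pi\in\{\frac13,\frac23\}$ define a chain as follows.

- Up to position $d-1$, the chain follows $w$ if it starts at $0$, and $e_1+w'$ if it starts at $1$.
- Its state at position $d$ is an independent Bernoulli$(\pi)$ variable.
- Its last state is $\ell$ times its state at position $d$.

The two paths never separate after they meet, so this is a time-varying Markov chain with transition probabilities in $\{0,\frac13,\frac23,1\}$.

Attach the following tests to each triple $I$:

- (a) $[0;0]$, and for each $j\in[2H]$ the tests $(w_{j-1},w_j,0)$ and $[w_j;0]$;
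- (b) $[a_j;0]$ for all $j$, and $[a_j+a_k;J_{jk}]$ for $j<k$, where $J$ is the permutation matrix exchanging $2h-1$ and $2h$ for each $h\in[H]$;
- (c) for each $i\in I$, the tests $[r_i;0]$, $[r_i+o;0]$, and $[r_i+a_j;0]$ for $j\ge3$;
- (d) $[o+\sum_{i\in I}r_i;0]$.

The tests in (a) are valid because $w_{j-1}$ and $e_1+w_j$ differ exactly on positions $1,\dots,j+1$. The prior $\nu$ chooses uniformly a triple, then one of its tests, then $\pi$.

**Zero-loss predictors.** Let $q$ be a quadratic form involving only positions $2,\dots,d-1$, and suppose $q(w)=q(w')=\ell$ for every test. Then $X=q\,e_d$ always predicts $\ell x_d=y$.

Write $\hat a_j=a_j^\top z$ and $\hat r_i=r_i^\top z$. Each $w_j$ contains at most one vector from each pair $\{a_{2h-1},a_{2h}\}$. Substitution then shows that
$$q^*(z)=\sum_{h=1}^H\hat a_{2h-1}\hat a_{2h}-\hat a_1\sum_{i\in V}\hat r_i+\frac23\sum_{i<i'}\hat r_i\hat r_{i'}$$
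passes all tests. We output $X^*=q^*e_d$.

If $V=V_1\sqcup V_2$ splits every triple, then
$$q(z)=\Big(\hat a_1-\sum_{i\in V_1}\hat r_i\Big)\Big(\hat a_2-\sum_{i\in V_2}\hat r_i\Big)+\sum_{h=2}^H\hat a_{2h-1}\hat a_{2h}$$
also passes all tests. For (d), one colour occurs exactly once in the triple, so one factor vanishes. The tuple $q\,e_d$ is an $H$-head LSA with weights in $\{0,\pm1\}$.

**Small loss gives approximate equations.** Let $X$ be an $H$-head LSA with loss at most $c$. Put $q=X_d$ and $\varepsilon=\sqrt c$, and write $\approx$ for equality up to $O(\varepsilon)$. By Markov's inequality, at least $99\%$ of the triples have conditional loss at most $100c$. Fix such a triple $I$. It has $O(1)$ chains, so each has loss $O(c)$.

For one of these chains, let $\bar X=\mathbb EX(z_1)$. By Jensen's inequality, and because $x_d$ is independent of the other entries of $x$, its loss is at least
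$$\mathbb E(\bar X^\top x-\ell x_d)^2\ \ge\ \pi(1-\pi)\big(\mathbb Eq(z_1)-\ell\big)^2 .$$
Hence $\mathbb Eq(z_1)\approx\ell$ for both values of $\pi$. This mean is affine in $\pi$. Extrapolating to $\pi=0$ gives, for every test of $I$,
$$(1-p)\,q(w)+p\,q(e_1+w')\approx\ell. \tag{8}$$

**Using the rank bound.** The symmetric bilinear form $\langle z,z'\rangle=q(z+z')-q(z)-q(z')$ has rank at most $2H$, because $q$ is a sum of $H$ products of linear forms. Put $\Psi(z)=(\langle z,a_j\rangle)_{j\in[2H]}$.

Applying (8) to the tests (a) in order gives $q(e_1)\approx0$, and then $q(e_1+w_j)\approx0$ and $q(w_j)\approx0$ for all $j$. Thus $\langle e_1,w_j\rangle\approx0$. Since $a_j=w_j-w_{j-2}$, we get $\Psi(e_1)\approx0$.

Put $G(w)=q(w)+p\langle e_1,w\rangle$. For a test $[w;\ell]$, equation (8) now says $G(w)\approx\ell$. Moreover,
$$G(w+w')-G(w)-G(w')=\langle w,w'\rangle. \tag{9}$$
The tests (b) give $q(a_j)\approx0$ and, by (9), $\Gamma:=(\langle a_j,a_k\rangle)_{j,k}\approx J$. For small $c$, the matrix $\Gamma$ is invertible and $\Gamma^{-1}\approx J$. The rank bound forces its Schur complement to vanish, so
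$$\langle z,z'\rangle=\Psi(z)^\top\Gamma^{-1}\Psi(z')\qquad\text{for all }z,z'.$$
Since $q(w)=\frac12\langle w,w\rangle$, every $w$ satisfies
$$G(w)=\tfrac12\Psi(w)^\top J\,\Psi(w)+O(\varepsilon)\big(1+\|\Psi(w)\|^2\big). \tag{10}$$

**Decoding a colouring.** For every $i\in V$ put $\chi_i=-\langle r_i,a_1\rangle$, and colour $i$ according to whether $\chi_i>\frac12$. This colouring does not depend on $I$.

For $i\in I$, the tests (b) and (c), together with (9), give $\langle r_i,o\rangle\approx-1$ and $\langle r_i,a_j\rangle\approx0$ for $j\ge3$. So
$$\Psi(r_i)\approx-(\chi_i,\,1-\chi_i,\,0,\dots,0).$$
By (10) and the test $[r_i;0]$, we have $|\chi_i(1-\chi_i)|=O(\varepsilon)(1+\chi_i^2)$. For small $c$ this first bounds $\chi_i$, and then forces $\chi_i\approx0$ or $\chi_i\approx1$.

Suppose $I$ is monochromatic, and let $w=o+\sum_{i\in I}r_i$. Since $\Psi(o)\approx(1,1,0,\dots,0)$, either $\Psi(w)\approx(-2,1,0,\dots,0)$ or $\Psi(w)\approx(1,-2,0,\dots,0)$. Then (10) gives $G(w)\approx-2$, while test (d) gives $G(w)\approx0$. This is impossible when $c$ is small enough in terms of $p$ and $H$. Hence $I$ is split, and the colouring splits at least $99\%$ of the triples. ∎
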